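# Berry–Esseen bounds without a logarithm for self-normalized martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berry–Esseen bounds for martingales usually assume that the conditional variance $\langle S\rangle$ is close to 1, and they then contain a logarithmic factor that cannot be removed. We replace $\langle S\rangle$ by a mixture of $\langle S\rangle$ and the quadratic variation $[S]$. Exactly one mixture, $\frac13[S]+\frac23\langle S\rangle$, removes the logarithm without requiring conditional third moments to vanish. For this mixture, the bounds of Haeusler and of Fan and Shao hold with an absolute constant. For every other mixture, we find the exact coefficient of the logarithm and the exact growth of the best constant. Sequential versions of Student's statistic and of an autoregressive estimator serve as applications.

**Keywords:** self-normalization, martingales, Berry–Esseen bounds, quadratic variation, sequential sampling

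**MSC:** Primary 60G42, 60F05; Secondary 60E15

## 1. Introduction

For centered i.i.d. variables with a finite third moment, Student's statistic is normal up to an error of order $n^{-1/2}$; see Bentkus and Götze [1]. For martingales this rate is lost in general.

Let $(X_i,\mathcal F_i)_{i\ge1}$ be square integrable martingale differences, with $\mathcal F_0$ trivial. Write $\mathbf E_i$ for conditional expectation given $\mathcal F_i$, and put
$$\sigma_i^2=\mathbf E_{i-1}X_i^2,\qquad S_k=\sum_{i\le k}X_i,\qquad [S]_k=\sum_{i\le k}X_i^2,\qquad \langle S\rangle_k=\sum_{i\le k}\sigma_i^2 .$$
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Heyde and Brown [10], for $1<p\le2$, and Haeusler [9], for all $p>1$, proved that
$$\sup_x|\mathbf P(S_n\le x)-\Phi(x)|\le C_p\Big(\sum_{i\le n}\mathbf E|X_i|^{2p}+\mathbf E|\langle S\rangle_n-1|^p\Big)^{1/(2p+1)}.\tag{1.1}$$
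Fan and Shao [7] extended (1.1) to $S_n/\sqrt{[S]_n}$ and $S_n/\sqrt{\langle S\rangle_n}$.

Conditional moment assumptions give better rates. Following Bolthausen [3] and El Machkouri and Ouchti [5], Fan [6] showed that if $\mathbf E_{i-1}|X_i|^3\le\epsilon\sigma_i^2$ and $|\langle S\rangle_n-1|\le\epsilon^2$, with $\epsilon\le1/2$, then
$$\sup_x|\mathbf P(S_n\le x)-\Phi(x)|\le C\epsilon\log(1/\epsilon).\tag{1.2}$$
An example in [3] shows that the logarithm is needed even when $|X_i|\le\epsilon$ and $\langle S\rangle_n=1$. Renz [14] and Wu, Ma, Sang and Fan [15] removed it under a conditional moment bound of order greater than 3, but they had to assume that $\mathbf E_{i-1}X_i^3=0$.

In [7] the two variations are interchangeable as normalizers, yet it is always $\langle S\rangle_n$ that is assumed close to 1. Is this the best choice? We consider all the mixtures
$$V_k(\theta)=\theta[S]_k+(1-\theta)\langle S\rangle_k,\qquad 0\le\theta\le1,$$
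and separate their two roles. We show that the mixture used as a normalizer changes the error only by $O(\epsilon)$. The mixture assumed close to 1 determines the rate: the worst error is
$$\kappa\,|1-3\theta|\,\epsilon\log(1/\epsilon)+O(\epsilon),\qquad \kappa=\frac{2}{3\pi\sqrt e}.$$
The logarithm therefore disappears for $\theta=1/3$ and for no other value.

The weights $\frac13,\frac23$ are not new. They occur in Mykland's asymptotic expansions and embeddings for martingales [12, 13], where the expansions concern smooth test functions. They also occur in Delyon's exponential inequality [4], which Bercu and Touati [2] extended to other weights. The underlying identity is that $S_k^3-3S_kV_k(\theta)$ has conditional drift $(1-3\theta)\mathbf E_{k-1}X_k^3$. We have not found its effect on the Kolmogorov distance in the literature. Our proofs use the heat-equation method and the self-bounding argument of Bolthausen [3] and Grama and Haeusler [8], here with a time variable that is not predictable.

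Section 2 states the results, Section 3 gives two applications, and Section 4 contains the proofs. The letters $C,c$ denote positive absolute constants, and the constants in $O(\cdot)$ are also absolute.

## 2. Main results

For an a.s. finite stopping time $T\ge1$, put
$$\Delta_T=\sup_W\,\sup_x\Big|\mathbf P\Big(\frac{S_T}{\sqrt W}\le x\Big)-\Phi(x)\Big|,$$
where $W$ ranges over the constant 1 and the variables $V_T(\vartheta)$, $0\le\vartheta\le1$. The ratio may be given any value on $\{W=0\}$. An upper bound for $\Delta_T$ thus covers $S_T$, $S_T/\sqrt{[S]_T}$ and $S_T/\sqrt{\langle S\rangle_T}$. All our lower bounds are obtained at $x=0$ and hold for each $W$ separately.

For $0<\epsilon\le1/2$ we use the condition
$$\mathbf E_{i-1}X_i^4\le\epsilon^2\sigma_i^2\quad\text{for all }i,\tag{A}$$
which holds in particular if $|X_i|\le\epsilon$. Set
$$q(\theta)=\mathbf P\big(V_T(\theta)<1-\epsilon^2\ \text{ or }\ V_{T-1}(\theta)>1+\epsilon^2\big).$$
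This is at most $\mathbf P(|V_T(\theta)-1|>\epsilon^2)$. It vanishes when $T$ is the first time that $V(\theta)$ reaches 1.

**Theorem 2.1.** *Under (A),*
$$\Delta_T\le C\epsilon+q(1/3).$$

There is no conflict with Bolthausen's example. The difference $V_n(1/3)-\langle S\rangle_n$ is typically of order $\epsilon$, so requiring one of them to be within $\epsilon^2$ of 1 is not the same as requiring it of the other. The next theorem shows that no other mixture works.

**Theorem 2.2.** *Let $\theta\in[0,1]$. Assume (A) and $|\mathbf E_{i-1}X_i^3|\le\gamma\sigma_i^2$ for all $i$, where $0\le\gamma\le\epsilon$; the value $\gamma=\epsilon$ is always allowed. Then*
$$\Delta_T\le\kappa|1-3\theta|\,\gamma\log(1/\epsilon)+C\epsilon+q(\theta).\tag{2.1}$$
*Moreover, for every $\theta$ and $\epsilon$ there are $n$ and martingale differences with $|X_i|\le\epsilon$ and $V_n(\theta)=1$ a.s. such that*
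$$\Delta_n\ge\max\big\{c\epsilon,\ \kappa|1-3\theta|\,\epsilon\log(1/\epsilon)-C\epsilon\big\}.\tag{2.2}$$

For $\theta=0$, and under (A), inequality (2.1) contains both (1.2) and the bound of [15].

We now drop (A) and assume only finite moments. For $p\ge1$ put
$$N_n(\theta)=\sum_{i\le n}\mathbf E|X_i|^{2p}+\mathbf E|V_n(\theta)-1|^p .$$
Let $C_p(\theta)$ be the smallest constant such that $\Delta_n\le C_p(\theta)N_n(\theta)^{1/(2p+1)}$ for all $n$ and all martingale differences.

**Theorem 2.3.** *For every $p\ge1$,*
$$\Delta_n\le C\Big(\mathbf E\max_{i\le n}|X_i|^{2p}+\mathbf E|V_n(1/3)-1|^p\Big)^{1/(2p+1)}.\tag{2.3}$$
*Moreover, for every $\theta\in[0,1]$,*
$$C_p(\theta)\le\tfrac23\kappa|1-3\theta|\,p+C,\qquad \lim_{p\to\infty}\frac{C_p(\theta)}p=\tfrac23\kappa|1-3\theta|.\tag{2.4}$$

In particular, the best constants in (1.1) and in the two inequalities of Fan and Shao are asymptotic to $4p/(9\pi\sqrt e)$. They become bounded in $p$ when $\langle S\rangle_n$ is replaced by $V_n(1/3)$ on the right-hand side.

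## 3. Applications

### 3.1. Student's $t$-statistic

Let $(\xi_i,\mathcal F_i)$ be martingale differences with conditional variances $\varsigma_i^2$. Suppose that $\mathbf E_{i-1}\xi_i^4\le M^2\varsigma_i^2$ and $\sum_i\varsigma_i^2=\infty$ a.s. Let $\hat t_k$ be Student's statistic of $\xi_1,\dots,\xi_k$.

**Corollary 3.1.** *For $\ell>0$, let $T=\min\{k:\sum_{i\le k}(\xi_i^2+2\varsigma_i^2)\ge3\ell\}$. Then*
$$\sup_x|\mathbf P(\hat t_T\le x)-\Phi(x)|\le CM/\sqrt\ell .$$
*In contrast, for each $n\ge2$ there is a sequence with $\varsigma_i=1$ and $|\xi_i|\le2$ such that*
$$|\mathbf P(\hat t_n\le0)-\tfrac12|=\tfrac34\kappa\, n^{-1/2}\log n+O(n^{-1/2}).$$

When $\varsigma_i=1$ and $\ell=n$, the difference $T-n$ is of order $\sqrt n$ in probability. This small change in the sample size is enough to remove the logarithm. The rule does require the conditional variances to be known, and Theorem 2.2 with $\theta=1$ shows that stopping on $\sum\xi_i^2$ alone would not suffice.

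### 3.2. Autoregressive process

Let $Y_0=0$ and $Y_k=\rho Y_{k-1}+\xi_k$, where $\mathbf E_{k-1}\xi_k=0$, $\mathbf E_{k-1}\xi_k^2=1$ and $\mathbf E_{k-1}\xi_k^4\le M^2$. Choose predictable weights with $|w_k|\le1$ and $\sum_kw_k^2=\infty$ a.s. Put
$$T=\min\Big\{k:\sum_{i\le k}w_i^2\big((Y_i-\rho Y_{i-1})^2+2\big)\ge3\ell\Big\},\qquad 
Z=\frac{\sum_{i\le T}w_i(Y_i-\rho Y_{i-1})}{(\sum_{i\le T}w_i^2)^{1/2}}.$$
This modifies the sequential rule of Lai and Siegmund [11]. Since $T$ depends on $\rho$, it is suited to testing a given value of $\rho$.

**Corollary 3.2.** *For every $\rho\in\mathbf R$, we have $\sup_x|\mathbf P(Z\le x)-\Phi(x)|\le CM/\sqrt\ell$.*

The weights $w_k=\pm1$, chosen by the sign of $Y_{k-1}$, are allowed for every $\rho$, including the unit root and explosive cases. If $|\rho|<1$ and $|\xi_k|\le M$, one may take $w_k=(1-|\rho|)Y_{k-1}/M$. Then $Z=(\hat\rho_T-\rho)(\sum_{i\le T}Y_{i-1}^2)^{1/2}$, where $\hat\rho_T$ is the least squares estimator.

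## 4. Proofs of theorems

### 4.1. Preliminary lemmas

In this subsection we fix $\theta$, assume (A), and assume that $V_k=V_k(\theta)\to\infty$ a.s. Put
$$v_k=V_k-V_{k-1},\qquad s_k=1-V_k,\qquad m_k=\mathbf E_{k-1}X_k^3,\qquad D_k=[S]_k-\langle S\rangle_k,$$
and let $\tau_b=\min\{k\ge0:s_k\le b\}$. Thus $\{k\le\tau_b\}=\{s_{k-1}>b\}$. From (A), Jensen's inequality and the Cauchy–Schwarz inequality,
$$\sigma_k^2\le\epsilon^2,\quad |m_k|\le\epsilon\sigma_k^2,\quad \mathbf E_{k-1}v_k=\sigma_k^2,\quad \mathbf E_{k-1}X_kv_k=\theta m_k,\quad \mathbf E_{k-1}v_k^2\le\epsilon^2\sigma_k^2 .\tag{4.1}$$

For a given $x$, write $y_k=x-S_k$ and, when $s_k>0$, $z_k=y_k/\sqrt{s_k}$. Let $\varphi_s(y)=s^{-1/2}\varphi(y/\sqrt s)$ and $g(z)=(1+z^2)^{-1}$. We use
$$g(z+u)\le2(1+u^2)g(z)\tag{4.2}$$
and, for $0<t\le1$,
$$g\Big(\frac{x-y}t\Big)\le\frac Ct\int g\Big(\frac{x-u}t\Big)\mathbf 1_{\{|y-u|\le t\}}\,du,\qquad \int g\Big(\frac{x-u}t\Big)g(u)\,du\le2\pi t\,g(x).\tag{4.3}$$
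The last inequality follows from the convolution formula for Cauchy densities.

**Lemma 4.1.** *For stopping times $\nu\le\nu'\le\tau_b$,*
$$\mathbf E_\nu(S_{\nu'}-S_\nu)^2=\mathbf E_\nu\sum_{\nu<k\le\nu'}\sigma_k^2\le2(s_\nu-b)^++\epsilon^2 .$$
*Also, $\mathbf E_\nu(D_{\nu'}-D_\nu)^2$ is at most $\epsilon^2$ times the right-hand side.*

*Proof.* By localization we may assume that $\nu'-\nu$ is bounded. Let $\mu$ be the middle term. Before the last step, $V$ has increased by at most $(s_\nu-b)^+$. Hence (4.1) gives
$$\mu=\mathbf E_\nu(V_{\nu'}-V_\nu)\le(s_\nu-b)^++\Big(\mathbf E_\nu\sum_{\nu<k\le\nu'}v_k^2\Big)^{1/2}\le(s_\nu-b)^++\epsilon\sqrt\mu .$$
Now use $\epsilon\sqrt\mu\le(\epsilon^2+\mu)/2$. The last assertion holds because $D$ is a martingale and $\mathbf E_{k-1}(X_k^2-\sigma_k^2)^2\le\epsilon^2\sigma_k^2$. ∎

Let $4\epsilon^2\le b\le1$. Call a function $F$ on $[b/2,1]\times\mathbf R$ *admissible* if, for some $\chi\in\{0,1\}$,
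$$|F(s,y)-\chi\mathbf 1_{\{y>0\}}|\le Cg(y/\sqrt s),\qquad |\partial_s^i\partial_y^jF(s,y)|\le Cs^{-i-j/2}g(y/\sqrt s)\quad(1\le2i+j\le4).$$
Write $LF=F_s-\frac12F_{yy}$ and $F_k=F(s_k\vee\frac b2,\,y_k)$.

**Lemma 4.2.** *If $F$ is admissible, then on $\{k\le\tau_b\}$,*
$$\mathbf E_{k-1}F_k-F_{k-1}=-\sigma_k^2LF+m_k\big(\theta F_{sy}-\tfrac16F_{yyy}\big)+O\big(\epsilon^2\sigma_k^2s_{k-1}^{-2}g(z_{k-1})\big),$$
*with the derivatives taken at $(s_{k-1},y_{k-1})$. If $LF=0$, the middle term equals $\frac{3\theta-1}6m_kF_{yyy}$.*

*Proof.* Write $s,y,z$ for $s_{k-1},y_{k-1},z_{k-1}$, and $X,v$ for $X_k,v_k$. Put
$$\Pi=-XF_y+\tfrac12X^2F_{yy}-\tfrac16X^3F_{yyy}-vF_s+vXF_{sy}.$$
By (A) and (4.1), it suffices to prove
$$|F_k-F_{k-1}-\Pi|\le Cg(z)(X^4+v^2)/s^2 .\tag{4.4}$$
Note that $\sigma_k^2\le s/4$.

*Case 1: $|X|\le\sqrt s/2$.* Then $v\le s/4$ and $F_k=F(s-v,y-X)$. Expand to first order in the time variable. Then expand $F(s,y-X)$ to third order and $F_s(s,y-X)$ to first order in $X$. By (4.2), the three remainders total at most $Cg(z)(v^2+X^4+vX^2)/s^2$, which gives (4.4).

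*Case 2: $|X|>\sqrt s/2$.* Then $v\le X^2$, so $|\Pi|\le Cg(z)X^4/s^2$. If $|X|\le|y|/2$, then $y-X$ has the sign of $y$ and $|y-X|\ge|y|/2$. Hence $|F_k-F_{k-1}|\le Cg(z)\le Cg(z)X^4/s^2$. If $|X|>|y|/2$, then $|F_k-F_{k-1}|\le C$ and $1+z^2\le32X^4/s^2$. Both alternatives give (4.4).

Finally, $LF=0$ implies $F_{sy}=\frac12F_{yyy}$. ∎

Below we sum Lemma 4.2 over $k\le\tau_b$. This is justified because $F$ is bounded, $s_{k-1}>b$, and $\mathbf E\sum_{k\le\tau_b}\sigma_k^2<\infty$.

**Lemma 4.3.** *There is an absolute constant $K\ge4$ such that, for $K\epsilon^2\le b\le1$ and all $x$,*
$$\mathbf Eg(y_{\tau_b}/t)\le Ct\,g(x)\qquad(\sqrt b\le t\le1),\tag{4.5}$$
$$\mathbf E\sum_{k\le\tau_b}\sigma_k^2\,g(z_{k-1})\mathbf 1_{\{r<s_{k-1}\le2r\}}\le Cr^{3/2}g(x)\qquad(b\le r\le1).\tag{4.6}$$

*Proof.* Write $\tau=\tau_b$, and set
$$Q=\sup_u\frac{\mathbf P(|S_\tau-u|\le\sqrt b)}{\sqrt b\,g(u)}.$$
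This is finite by Lemma 4.1 and Chebyshev's inequality. Covering by intervals of radius $\sqrt b$ gives
$$\mathbf P(|S_\tau-u|\le t)\le CQt\,g(u)\qquad(\sqrt b\le t\le5).$$
By (4.3), inequality (4.5) follows with $CQ$ in place of $C$.

Fix $u$ and $r$. Let $\nu$ be the first $k<\tau$ with $s_k\le2r$ and $|S_k-u|\le\sqrt r$, and let $\nu=\tau$ if there is none. Lemma 4.1 gives $\mathbf E_\nu(S_\tau-S_\nu)^2\le5r$. By Chebyshev's inequality,
$$\mathbf P(\nu<\tau)\le2\,\mathbf P(|S_\tau-u|\le5\sqrt r)\le CQ\sqrt r\,g(u).$$
Using Lemma 4.1 again,
$$\mathbf E\sum_{k\le\tau}\sigma_k^2\mathbf 1_{\{s_{k-1}\le2r,\ |S_{k-1}-u|\le\sqrt r\}}\le5r\,\mathbf P(\nu<\tau)\le CQr^{3/2}g(u).$$
Now (4.3) with $t=\sqrt r$ gives (4.6), again with $CQ$ in place of $C$.

It remains to bound $Q$. The function $F(s,y)=\sqrt b\,\varphi_s(y)$ is admissible, $LF=0$, and $|F_{yyy}|\le C\sqrt b\,s^{-2}g(y/\sqrt s)$. Moreover, $F_\tau\ge\varphi(\sqrt2)\mathbf 1_{\{|y_\tau|\le\sqrt b\}}$. Sum Lemma 4.2 and apply the bound just proved with $r=2^jb$:
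$$\varphi(\sqrt2)\,\mathbf P(|S_\tau-x|\le\sqrt b)\le\sqrt b\,\varphi(x)+C\epsilon\sqrt b\;Q\,g(x)\sum_{j\ge0}(2^jb)^{-1/2}\le C(\sqrt b+\epsilon Q)g(x).$$
Thus $Q\le C(1+Q/\sqrt K)$, where $C$ does not depend on $K$. Taking $K$ large gives $Q\le C$. ∎

From now on, set $a=K\epsilon^2$ and $\eta=\sqrt a$. Call a stopping time $U$ *terminal* if $\tau_a\le U\le\tau_{-a}$. If $a\le1$, Lemma 4.1 gives
$$\mathbf E_{\tau_a}(S_U-S_{\tau_a})^2\le5a,\qquad \mathbf ES_U^2\le5,\qquad \mathbf ED_U^2\le5\epsilon^2.\tag{4.7}$$
Together with (4.2) and (4.5), this yields
$$\mathbf P(|S_U-x|\le t)\le2\,\mathbf Eg(y_U/t)\le24\,\mathbf Eg(y_{\tau_a}/t)\le Ct\,g(x)\qquad(\eta\le t\le1).\tag{4.8}$$

Let $\nu\le\tau_a$ be a stopping time. On $\{s_\nu\ge a\}$, apply (4.8) conditionally on $\mathcal F_\nu$ to the sequence $(X_{\nu+i}/\sqrt{s_\nu})_{i\ge1}$. It satisfies (A) with parameter $\epsilon/\sqrt{s_\nu}$, and $U-\nu$ is terminal for it. Regular conditional laws exist, since only the path of $(X_i,\sigma_i^2,\mathbf 1_{\{U\le i\}})$ is involved. We obtain
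$$\mathbf P(|S_U-x|\le t\mid\mathcal F_\nu)\le Ct/\sqrt{s_\nu}\qquad(t\ge\eta).\tag{4.9}$$

In the next three lemmas we assume that $\eta\le1/4$. The first is the expansion behind all the theorems.

**Lemma 4.4.** *For terminal $U$, uniformly in $x$,*
$$\mathbf P(S_U\le x)-\Phi(x)=\frac{3\theta-1}6\,\mathbf E\sum_{k\le\tau_a}m_k\,s_{k-1}^{-3/2}\varphi''(z_{k-1})+O(\epsilon).$$

*Proof.* Apply Lemma 4.2 with $b=a$ and $F(s,y)=\Phi(y/\sqrt s)$. Here $F_0=\Phi(x)$, $LF=0$ and $F_{yyy}=s^{-3/2}\varphi''(y/\sqrt s)$. By (4.6), the remainders total at most $C\epsilon^2\sum_{j\ge0}(2^ja)^{-1/2}\le C\epsilon$.

Both $F_{\tau_a}$ and $\mathbf P(S_U\le x\mid\mathcal F_{\tau_a})$ differ from $\mathbf 1_{\{y_{\tau_a}>0\}}$ by at most $Cg(y_{\tau_a}/\eta)$. For the conditional probability, this follows from (4.7) and Chebyshev's inequality. Hence (4.5) gives $|\mathbf EF_{\tau_a}-\mathbf P(S_U\le x)|\le C\eta$. ∎

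Next we change the normalizer. A tail bound for $D_U$ alone would lose more than a constant factor, so we estimate $D$ on the event that $S_U$ is close to $x$.

**Lemma 4.5.** *For terminal $U$ and $W=V_U(\vartheta)$, $0\le\vartheta\le1$,*
$$\sup_x\big|\mathbf P(S_U/\sqrt W\le x)-\mathbf P(S_U\le x)\big|\le C\epsilon.$$

*Proof.* We have $W=V_U+(\vartheta-\theta)D_U$ and $V_U\ge1-a$. By (4.7), $\mathbf P(W<1/4)\le C\epsilon^2$. Let $A$ be the event that $W\ge1/4$ and exactly one of the inequalities $S_U\le x$, $S_U\le x\sqrt W$ holds. On $A$,
$$|S_U|\ge|x|/2,\qquad |S_U-x|\le|x|\,|W-1|.$$
Put $t_0=2(1+x^2)\eta$. If $t_0>1$, then $x^2\ge1/(4\eta)$, and (4.7) gives $\mathbf P(A)\le C\eta$. Assume therefore that $t_0\le1$.

Let $r_j=2^{-j}$ and $\nu_j=\tau_{r_j}$ for $0\le j\le J$, where $J$ is the largest integer with $r_J\ge\eta$. Lemma 4.1 gives
$$\mathbf E\sum_{\nu_j<k\le U}\sigma_k^2\le5r_j.\tag{4.10}$$
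Let $B$ be the event that $v_k>(s_{k-1}\vee\eta)/2$ for some $k\le U$. By (4.1) and (4.10),
$$\mathbf P(B)\le4\epsilon^2\,\mathbf E\sum_{k\le U}\frac{\sigma_k^2}{(s_{k-1}\vee\eta)^2}\le C\epsilon^2\sum_{j\le J}r_j^{-1}\le C\eta .$$
On $B^c$ we have $s_{\nu_j}\ge r_j/2\ge a$ for all $j\le J$, and $|V_U-1|\le a+\eta/2\le\eta$. Put $D_*=D_{\nu_J}$. By (4.10),
$$\mathbf P(|D_U-D_*|>\eta)\le5\epsilon^2r_J/\eta^2\le C\eta.$$

For $t\ge\eta$ and $1\le j\le J$, condition on $\mathcal F_{\nu_j}$ and use (4.9) on $\{s_{\nu_j}\ge r_j/2\}$:
$$\mathbf E\big[(D_{\nu_j}-D_{\nu_{j-1}})^2;\,B^c,\,|S_U-x|\le t\big]\le\frac{Ct}{\sqrt{r_j}}\,\mathbf E(D_{\nu_j}-D_{\nu_{j-1}})^2\le C\epsilon^2t\sqrt{r_j}.$$
Since $\sum_jr_j^{1/4}<\infty$, Minkowski's inequality gives
$$\mathbf E\big[D_*^2;\,B^c,\,|S_U-x|\le t\big]\le C\epsilon^2t.\tag{4.11}$$

On $A\cap B^c\cap\{|D_U-D_*|\le\eta\}$ we have $|S_U-x|\le t_0/2+|xD_*|$. So either $|S_U-x|\le t_0$, or for some $l\ge0$ both $|S_U-x|\le2^{l+1}t_0$ and $|xD_*|\ge2^{l-1}t_0$. By (4.8) and (4.11), the probability of this event is at most
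$$Ct_0g(x)+C\sum_{l\ge0}\frac{x^2\epsilon^2}{2^lt_0}\le C\eta.\qquad∎$$

Lemmas 4.4 and 4.5 already suffice for Theorem 2.1. The exact constants require one more lemma. Put $\lambda=\int|\varphi''|=4\varphi(1)$, so that $\lambda\varphi(0)=3\kappa$, and let
$$\psi_k=\sigma_k^2\,s_{k-1}^{-3/2}\,|\varphi''(z_{k-1})|.$$

**Lemma 4.6.** *Uniformly in $x$, in $a\le b\le1$ and in $\alpha>0$,*
$$\mathbf E\sum_{k\le\tau_b}\psi_k=\lambda\varphi(x)\log(1/b)+O(1),\tag{4.12}$$
$$\mathbf E\sum_{k\le\tau_a}(a/s_{k-1})^\alpha\psi_k=\lambda\varphi(x)\,\frac{1-a^\alpha}\alpha+O(1).\tag{4.13}$$

*Proof.* Define
$$G(z)=\int_{-\infty}^z(|\varphi''|-\lambda\varphi),\qquad h(z)=-2\varphi(z)\int_0^z\frac G\varphi,\qquad H(s,y)=s^{-1/2}h(y/\sqrt s).$$
Since $G(\pm\infty)=0$, we have $|G(z)|\le C(1+|z|)\varphi(z)$. Also $h'+zh=-2G$. It follows that $h''$ is Lipschitz, and that $h,h',h''$ and (almost everywhere) $h'''$ are bounded by a polynomial times $\varphi$. With $z=y/\sqrt s$,
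$$LH=-\tfrac12s^{-3/2}(h'+zh)'=s^{-3/2}\big(|\varphi''(z)|-\lambda\varphi(z)\big).$$
Take
$$F(s,y)=\sqrt b\,\big\{\lambda\log(s/b)\,\varphi_s(y)+(H(s,\cdot)*\varphi_b)(y)\big\}.$$

This function is admissible. Indeed, $\sqrt{b/s}\,(1+|\log(s/b)|)$ is bounded for $s\ge b/2$. By (4.2), convolution with $\varphi_b$ or with $\sqrt b\,|\varphi_b'|$ preserves a bound of the form $Cg(y/\sqrt s)$. Only $\partial_y^4$ would require a fourth derivative of $h$, and there we use $\partial_y^4(H*\varphi_b)=H_{yyy}*\varphi_b'$.

Since $|\partial_yLH|\le Cs^{-2}g(z)$, we have for $s>b$
$$LF=\sqrt b\,s^{-3/2}|\varphi''(z)|+O\big(bs^{-2}g(z)\big),\qquad |F_{sy}|+|F_{yyy}|\le C\sqrt b\,(1+\log(s/b))\,s^{-2}g(z).$$
Lemma 4.2 and (4.6) therefore give
$$\mathbf EF_{\tau_b}-F_0=-\sqrt b\;\mathbf E\sum_{k\le\tau_b}\psi_k+O\Big(b\sum_{j\ge0}(1+j)(2^jb)^{-1/2}\Big).$$
The remainder is $O(\sqrt b)$, and so is $\mathbf EF_{\tau_b}$, by (4.5). Finally, $F_0=\sqrt b\,\{\lambda\varphi(x)\log(1/b)+O(1)\}$. This proves (4.12).

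For (4.13), write
$$(a/s)^\alpha=1-\int_a^1\alpha a^\alpha b^{-\alpha-1}\mathbf 1_{\{s>b\}}\,db\qquad(a<s\le1)$$
and integrate (4.12). The weight has total mass at most 1, so the error remains $O(1)$. ∎

### 4.2. Proof of Theorems 2.1 and 2.2

We may assume $\eta\le1/4$, since otherwise the upper bounds are trivial. On an enlarged space, replace the $X_i$ with $i>T$ by independent symmetric variables $\pm\epsilon$. The hypotheses are preserved, and now $V_k\to\infty$.

The time $U=(T\vee\tau_a)\wedge\tau_{-a}$ is terminal, and $\mathbf P(U\ne T)\le q(\theta)$. By Lemmas 4.4 and 4.5,
$$\Delta_T\le\frac{|1-3\theta|}6\sup_x\mathbf E\sum_{k\le\tau_a}|m_k|\,s_{k-1}^{-3/2}|\varphi''(z_{k-1})|+C\epsilon+q(\theta).\tag{4.14}$$
For $\theta=1/3$ this is Theorem 2.1. In general, use $|m_k|\le\gamma\sigma_k^2$, (4.12) and $\log(1/a)\le2\log(1/\epsilon)$ to obtain (2.1).

We turn to (2.2). Let $n$ be the smallest even integer with $n\ge\epsilon^{-2}$, and let the $X_i=\pm n^{-1/2}$ be independent and symmetric. Then $V_n=1$ and
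$$\mathbf P(S_n\le0)-\tfrac12=\tfrac12\mathbf P(S_n=0)\ge c\epsilon .$$

For the second lower bound we may again assume $\eta\le1/4$. As in Bolthausen's example, we choose the sign of the skewness according to the current position. Take $x=0$. Let $\zeta_k$ be i.i.d., equal to $1$ with probability $\epsilon/(1+\epsilon)$ and to $-\epsilon$ otherwise. Then $\mathbf E\zeta_k=0$, $\mathbf E\zeta_k^2=\epsilon$ and $\mathbf E\zeta_k^3=\epsilon(1-\epsilon)$.

Given predictable amplitudes $\beta_k\in[\epsilon^3,\epsilon]$, define $X_k$ recursively:

- If $s_{k-1}>a$, put $X_k=\iota_k\beta_k\zeta_k$, where $\iota_k=\pm1$ is the sign of $\varphi''(z_{k-1})$.
- If $s_{k-1}\le a$, put $X_k=\pm\min(\epsilon^3,\sqrt{s_{k-1}})$, with an independent symmetric sign.

In the first phase $\epsilon^8\le v_k\le\epsilon^2<a$, so $s_k$ stays positive. Hence $V_n=1$ a.s. for some deterministic $n$. Moreover, $|X_k|\le\epsilon$, and both $[S]_n$ and $\langle S\rangle_n$ are positive.

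Extend the sequence after time $n$ as above, so that $n$ is terminal. For $k\le\tau_a$ we have $m_k=\iota_k(1-\epsilon)\beta_k\sigma_k^2$. Lemma 4.4 gives, for each $W$,
$$\Big|\mathbf P\Big(\frac{S_n}{\sqrt W}\le0\Big)-\frac12\Big|=\frac{|1-3\theta|}6(1-\epsilon)\,\mathbf E\sum_{k\le\tau_a}\beta_k\psi_k+O(\epsilon).\tag{4.15}$$
Taking $\beta_k=\epsilon$ and applying (4.12) completes the proof. ∎

### 4.3. Proof of Theorem 2.3

*Truncation.* Let $X^*=\max_{i\le n}|X_i|$, and let $\delta>0$ satisfy
$$\mathbf E(X^*)^{2p}+\mathbf E|V_n(\theta)-1|^p\le\delta^{2p+1}.$$
Put $\epsilon=2\delta$. As before, we may assume $\eta\le1/4$. Define
$$\bar X_i=X_i\mathbf 1_{\{|X_i|\le\delta\}},\quad \mu_i=\mathbf E_{i-1}\bar X_i,\quad X_i'=\bar X_i-\mu_i,\quad d_i=\mathbf E_{i-1}\big[X_i^2\mathbf 1_{\{|X_i|>\delta\}}\big].$$
Then $|X_i'|\le\epsilon$ and $|\mu_i|\le\min(\delta,d_i/\delta)$. Primes will refer to the sequence $(X_i')$.

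Let $\nu=\min\{i:|X_i|>\delta\}\wedge n$. Then
$$\mathbf E\sum_{i\le\nu}d_i=\mathbf E\big[X_\nu^2\mathbf 1_{\{|X_\nu|>\delta\}}\big]\le\delta^{2-2p}\,\mathbf E(X^*)^{2p}\le\delta^3.$$
By Markov's inequality, outside an event of probability at most $3\delta$ we have
$$X^*\le\delta,\qquad \sum_{i\le n}d_i\le\delta^2,\qquad |V_n(\theta)-1|\le\delta^2 .$$
When these hold, $|X_i^2-X_i'^2|\le3d_i$ and $\sigma_i^2-\sigma_i'^2=d_i+\mu_i^2\le2d_i$. Therefore
$$|S_n-S_n'|\le\delta,\qquad |V_n(\vartheta)-V_n'(\vartheta)|\le3\delta^2\quad\text{for all }\vartheta.$$
In particular, $|V_n'(\theta)-1|\le\epsilon^2$ there, so $q'(\theta)\le3\delta$.

By (4.7), we also have $|S_n'|\le1/\delta$ and $V_n'(\vartheta)\ge1/2$ outside an event of probability $O(\delta)$. Each original statistic thus differs from its truncated version by at most $C\delta$, except with probability $O(\delta)$. Consequently,
$$\Delta_n\le\Delta_n'+C\delta.\tag{4.16}$$
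For $\theta=1/3$, Theorem 2.1 now gives (2.3).

*Upper bound in (2.4).* Take $\delta^{2p+1}=N_n(\theta)$. Then
$$\sum_{i\le n}\mathbf E|X_i|^{2p}\le\delta^{2p+1},\qquad \mathbf E\sum_{i\le n}d_i\le\delta^3.$$
Let $R$ be the expectation in (4.14) for the truncated sequence, to which $s_k$ and $z_k$ now refer. Its terms with $k>n$ vanish by symmetry. For $k\le n$,
$$|m_k'|\le\mathbf E_{k-1}|\bar X_k|^3+12\delta d_k .$$
Since $s_{k-1}>a\ge\delta^2$, the terms $\delta d_k$ contribute $O(\delta)$ to $R$.

If $p\le3/2$, then $|\bar X_k|^3\le\delta^{3-2p}|X_k|^{2p}$, and hence $R\le C\delta$.

If $p>3/2$, put $\alpha=3/(4p-6)$ and $\beta=\delta(a/s_{k-1})^\alpha\le\delta$. Splitting according to whether $|\bar X_k|\le\beta$ gives
$$\mathbf E_{k-1}|\bar X_k|^3\le\beta(\sigma_k'^2+d_k)+\beta^{3-2p}\,\mathbf E_{k-1}|X_k|^{2p}.$$
The choice of $\alpha$ ensures that $\beta^{3-2p}s_{k-1}^{-3/2}=\delta^{3-2p}a^{-3/2}\le\delta^{-2p}$. So only the term $\beta\sigma_k'^2$ can contribute more than $O(\delta)$. By (4.13),
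$$R\le3\kappa\delta/\alpha+C\delta\le4\kappa p\,\delta+C\delta.$$
Together with (4.14) and (4.16), this proves the upper bound.

*Lower bound in (2.4).* Let $p\ge2$ and $\alpha=3/(4p-6)$. Use the construction of Section 4.2 with
$$\beta_k=\max\big\{\epsilon^3,\ \epsilon\,(a/s_{k-1})^\alpha g(z_{k-1})^{1/(2p-2)}\big\}.$$
Here $V_n(\theta)=1$, so $\mathbf E\sum_{k\le n}\sigma_k^2=1$. Also $\mathbf E_{k-1}|X_k|^{2p}\le\beta_k^{2p-2}\sigma_k^2$ for $k\le\tau_a$, and $|X_k|\le\epsilon^3$ afterwards. Since $\alpha(2p-2)=3/2+\alpha$, inequality (4.6) gives
$$N_n(\theta)\le\epsilon^{6p-6}+C\epsilon^{2p-2}a^{3/2}\sum_{j\ge0}2^{-j\alpha}\le Cp\,\epsilon^{2p+1}.$$

Next, $|\varphi''|\,(1-g^{1/(2p-2)})\le Cg/p$. By (4.6) and (4.13),
$$\frac1\epsilon\,\mathbf E\sum_{k\le\tau_a}\beta_k\psi_k\ge3\kappa\,\frac{1-a^\alpha}\alpha-C-\frac Cp\sum_{j\ge0}2^{-j\alpha}\ge\kappa(4p-6)(1-a^\alpha)-C .$$
Insert this in (4.15) and let $\epsilon\to0$, with $p$ fixed. We obtain
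$$C_p(\theta)\ge(Cp)^{-1/(2p+1)}\Big(\tfrac23\kappa|1-3\theta|\,p-C\Big)^+.$$
The first factor tends to 1 as $p\to\infty$, which proves (2.4). ∎

### 4.4. Proof of the corollaries

Put $\epsilon=M/\sqrt\ell$. We may assume $\epsilon\le1/2$.

For Corollary 3.2, apply Theorem 2.1 to $X_i=w_i\xi_i/\sqrt\ell$. Then $q(1/3)=0$ and $Z=S_T/\sqrt{\langle S\rangle_T}$.

For Corollary 3.1, take $X_i=\xi_i/\sqrt\ell$, so that again $q(1/3)=0$. Let $n_0=\lfloor1/(2\epsilon^2)\rfloor$. Since $\langle S\rangle_{n_0}\le1/2$,
$$\mathbf P(T\le n_0)\le\mathbf P(D_{n_0}\ge3/2)\le\epsilon^2.$$
On $\{[S]_k>0\}$, the inequality $\hat t_k\le x$ is equivalent to
$$S_k/\sqrt{[S]_k}\le x_k:=x\sqrt{k/(k+x^2-1)}.$$
For $k\ge n_0$, the number $x_k$ lies between $x$ and $x_{n_0}$. Moreover, $\sup_x|\Phi(x_{n_0})-\Phi(x)|\le C/n_0$. Theorem 2.1, applied at these two points, gives the upper bound.

For the example, take $\theta=0$, $x=0$ and $X_k=\iota_k\zeta_k/\sqrt n$, with $\iota_k$ as in Section 4.2 for $k\le n$. Now the $\zeta_k$ are i.i.d., equal to $2$ with probability $1/5$ and to $-1/2$ otherwise. They have mean 0, variance 1 and third moment $3/2$. Condition (A) holds with $\epsilon=2/\sqrt n$, and $\langle S\rangle_n=1$. Since $\{\hat t_n\le0\}=\{S_n\le0\}$, Lemma 4.4 and (4.12) give
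$$\big|\mathbf P(\hat t_n\le0)-\tfrac12\big|=\frac16\cdot\frac3{2\sqrt n}\cdot3\kappa\log n+O(n^{-1/2}).\qquad∎$$
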